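\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\de{\mathrm{d}}
\def\hth{\hat\theta}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\conv{\mathrm{conv}}

\title{Sharp scaling laws for learning with real and arbitrary surrogate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Montanari and Sasoglu proposed a scaling law for weighted empirical risk minimization (ERM) on a mixture of real and surrogate samples. It expresses the excess error as the squared weighted distribution shift plus a power $\beta$ of an effective noise level. They proved it in the Gaussian sequence model for one smoothness class, with unspecified constants, and under an alignment condition on the surrogate. We make no assumption on the surrogate parameter, and determine when the law holds and with which constant. We show that:
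$(i)$~On their class, an explicit quadratic regularizer obeys the law with a constant that no regularizer can improve. More generally, we find the asymptotically exact worst-case error for every weight and every size of the shift.
$(ii)$~On an arbitrary class, the law holds with exponent $\beta\neq1/2$ if and only if the \emph{convex hull} of the class can be learned from real data with exponent $\beta$.
$(iii)$~At $\beta=1/2$ the law can fail by a logarithmic factor, and by no more.
We also prove the law for non-parametric regression with random covariates.
\end{abstract}

\section{Introduction and overview}

\subsection{Motivation and formulation}

Suppose that we want to estimate $\theta_*\in\ell^2$ from $n$ real and $m$ surrogate observations
\[
y_i=\theta_*+\sigma g_i,\quad i\le n,\qquad\qquad y^s_i=\theta^s_*+\sigma_s g^s_i,\quad i\le m,
\]
where all coordinates of the $g_i,g_i^s$ are independent standard normals. Weighted ERM gives total weight $1-\alpha$ to the real square losses and $\alpha\in[0,1]$ to the surrogate ones, and adds a regularizer $\Omega$. Up to terms that do not involve $\theta$, it minimizes
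\begin{equation}\label{eq:ERM}
\|\theta\|^2-2\<z,\theta\>+\Omega(\theta),\qquad z:=\frac{1-\alpha}{n}\sum_{i\le n}y_i+\frac{\alpha}{m}\sum_{i\le m}y_i^s .
\end{equation}
We have $z=\theta_\alpha+\sqrt s\,g$, with $g$ standard normal and
\[
\theta_\alpha:=\theta_*+u,\qquad u:=\alpha(\theta_*^s-\theta_*),\qquad s:=(1-\alpha)^2\frac{\sigma^2}{n}+\alpha^2\frac{\sigma_s^2}{m}.
\]
By a \emph{weighted estimator} we mean any measurable function $\hth$ of $z$ with values in $\ell^2$. This includes weighted ERM with any regularizer, convex or not. We write $R(\hth):=\E\|\hth-\theta_*\|^2$ and $\Delta:=\|\theta_*^s-\theta_*\|$. The quantity $\Delta^2$ is denoted by $R^{\sf ex}_{\sf su}(\infty)$ in \cite{JMS24}.

Theorem 1 of Jain, Montanari and Sasoglu \cite{JMS24} concerns the class
\[
\Theta_\rho(L):=\big\{\theta\in\ell^2:\ \|\theta_{>k}\|^2\le Lk^{-2\rho}\ \text{ for all }k\ge1\big\}
\]
and the regularizer $\lambda\sum_k\omega_k\theta_k^2$, with $\omega_k\asymp k^\mu$ and $\mu>1/2$. It assumes the alignment condition
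\begin{equation}\label{eq:Align}
\frac1{\omega_k}\Big|\sum_{j\le k}\omega_j(\theta_{*,j}-\theta^s_{*,j})\theta_{*,j}\Big|\le C_0k^{-2(\mu\wedge\rho)}\qquad\text{for all }k.
\end{equation}
Its conclusion is that, for a suitable $\lambda$,
\begin{equation}\label{eq:Law}
R(\hth)\le\alpha^2\Delta^2+Cs^\beta,
\end{equation}
with exponent $2(\mu\wedge\rho)/(1+2(\mu\wedge\rho))$. For $\mu>2\rho-1/2$ it also gives an instance on which this estimator obeys the reverse inequality, with a different constant. This theorem is the main support for the scaling law proposed in that paper.

The delicate feature of \eqref{eq:Law} is that $\alpha^2\Delta^2$ has coefficient one. If we estimate $\theta_\alpha$ with error $s^\beta$ and apply the triangle inequality, we get a cross term $\alpha\Delta s^{\beta/2}$. At fixed $\alpha$ and $\Delta$ this term is much larger than $s^\beta$, and it halves the exponent. Three questions are therefore left open. $(i)$~Does the law require a relation between $\theta_*^s$ and $\theta_*$? $(ii)$~What is the best constant, over all regularizers? $(iii)$~For which parameter classes is the law true?

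\subsection{Summary of results}

For a nonempty class $\Theta\subseteq\ell^2$, define
\begin{align*}
\cR_\Theta(s)&:=\inf_{\hth}\ \sup_{\theta\in\Theta}\ \E\|\hth(\theta+\sqrt s g)-\theta\|^2,\\
\cE_\Theta(s)&:=\inf_{\hth}\sup_{\theta\in\Theta,\,u\in\ell^2}\Big\{\E\|\hth(\theta+u+\sqrt s g)-\theta\|^2-\|u\|^2\Big\}.
\end{align*}
The first is the minimax learning curve on real data. For any $\alpha>0$, the second is the smallest remainder that can replace $Cs^\beta$ in \eqref{eq:Law} for all surrogates at once.

\medskip\noindent{\bf The exact constant.} For every $\rho>0$, with $\beta=2\rho/(1+2\rho)$, we prove
\begin{equation}\label{eq:Cstar}
\cE_{\Theta_\rho(L)}(s)=C_*s^\beta+O(s^{(1+\beta)/2}),\qquad C_*=(2\rho L)^{1-\beta}\int_0^1\frac{(1-q)(1+3q)}{[q(1+q)^2]^{1-\beta}}\,\de q .
\end{equation}
Thus condition \eqref{eq:Align} is removed, the upper and lower constants coincide, and the lower bound covers all regularizers. We also find the worst-case error at each given $\alpha$ and $\Delta$ (Theorem~\ref{thm:Seq}).

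\medskip\noindent{\bf The classes that obey the law.} Let $\conv\,\Theta$ denote the closed convex hull. For every $\Theta$ and every $\beta\in(0,1)\setminus\{1/2\}$,
\begin{equation}\label{eq:Iff}
\sup_{s>0}\frac{\cR_{\conv\,\Theta}(s)}{s^\beta}\ \le\ \sup_{s>0}\frac{\cE_\Theta(s)}{s^\beta}\ \le\ c_\beta\,\sup_{s>0}\frac{\cR_{\conv\,\Theta}(s)}{s^\beta},
\end{equation}
where $c_\beta$ depends only on $\beta$. The upper bound is achieved by convex weighted ERM (Theorem~\ref{thm:Gen}).

\medskip\noindent{\bf A critical exponent.} At $\beta=1/2$ the upper bound holds with an extra factor $\log(1/s)$. We exhibit a compact convex class on which every weighted estimator incurs this factor.

\medskip\noindent{\bf Regression.} The bound \eqref{eq:Law} also holds for regression in Sobolev classes with random covariates and non-Gaussian noise. The surrogate function need not be smooth (Theorem~\ref{thm:Reg}).

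\subsection{Related work}

Uniform convergence bounds for weighted ERM were obtained in \cite{BBC10}, and \cite{BN26} gives fast rates for the excess weighted risk. Several papers after \cite{JMS24} treat mixtures in linear regression. Pooled interpolation under distribution shift is analyzed in \cite{SGBS24}, and stochastic gradient descent with synthetic data in \cite{LZ26}. Wu et al.\ \cite{WCMM26} derive minimax rates and deterministic equivalents for sources with different covariances and a common regression function, which corresponds to $\Delta=0$. Rates for non-parametric transfer learning are given in \cite{CP24}. These works either analyze a specific algorithm or determine the total error up to constant or logarithmic factors. To our knowledge, the optimal remainder in \eqref{eq:Law} has not been determined before.

Our use of convexity is closest to that of Charikar, Pabbaraju and Shiragur \cite{CPS24}. They observe that projecting a wrong regression function on a convex class containing the truth can only reduce its error. Their finite-sample version has a remainder of order $n^{-1/4}$.

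We borrow several tools. The lower bound in Theorem~\ref{thm:Seq} follows the strategy of Pinsker \cite{Pin80}. Exact minimax estimation on classes such as $\Theta_\rho(L)$, without a shift, is due to Ermakov \cite{Erm17}. The passage from minimax risk to entropy is classical \cite{YB99}, as are least squares on sieves \cite{BM98} and offset processes \cite{Cha14,LRS15}. The class used at $\beta=1/2$, and its approximation by small subtrees, come from the work of Lifshits \cite{Lif12} on summation operators on trees; see also \cite{Wan26} for denoising of flows on trees. The prior that we place on this class is a planted path, as in \cite{ACHZ08}.

\section{Shrinkage, worst-case shifts, convexity}

Consider first a single coordinate and the estimator $qz$, with $q\in[0,1]$. Its bias is $qu-(1-q)\theta$. For $\nu\in[1,\infty]$ let
\[
A_\nu(q):=\frac{(1-q)^2}{1-q^2/\nu}\quad(q<1),\qquad A_\nu(1):=0 .
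\]
Since $q^2/\nu+(1-q)^2/A_\nu(q)=1$ for $q<1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\big(qu-(1-q)\theta\big)^2\le\nu u^2+A_\nu(q)\,\theta^2 .
\end{equation}
The case $q=1$ is trivial, and we use the convention $\infty\cdot0=0$ throughout. For $\nu=1$ we have $A_1(q)=(1-q)/(1+q)$, and equality holds at $u=-q\theta/(1+q)$. The worst surrogate attenuates the signal, so that its effect adds to that of the shrinkage.

Taking $q_k=1/(1+\lambda\omega_k)$ gives an exact formula for the estimator of \cite{JMS24}. For $\alpha>0$,
\[
\sup_{\theta_*^s}\big\{R(\hth)-\alpha^2\Delta^2\big\}=\sum_k\frac{\lambda\omega_k}{2+\lambda\omega_k}\,\theta_{*,k}^2+s\sum_k\frac1{(1+\lambda\omega_k)^2}.
\]
For $\lambda\le1$ the last term is of order $s\lambda^{-1/\mu}$. If $\mu>2\rho$, summing over dyadic blocks bounds the first term by $O(\lambda^{2\rho/\mu})$, so \eqref{eq:Align} is not needed. If $\mu<2\rho$ and $\theta_*\ne0$, the first term is at least of order $\lambda\wedge1$. The remainder is then at least of order $s^{\mu/(1+\mu)}$, which is larger than the one in \eqref{eq:Law}. The choice of regularizer therefore matters once the surrogate is arbitrary.

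For general classes, our starting point is the identity
\begin{equation}\label{eq:Identity}
\|\hth-\theta_*\|^2-\|\theta_\alpha-\theta_*\|^2=2\<\hth-\theta_\alpha,\hth-\theta_*\>-\|\hth-\theta_\alpha\|^2 .
\end{equation}
The distribution of $\hth$ depends only on $\theta_\alpha$, and at fixed $\theta_\alpha$ the right-hand side is \emph{affine} in $\theta_*$. Hence a scaling law on $\Theta$ extends automatically to $\conv\,\Theta$. In the other direction, the inner product in \eqref{eq:Identity} is the quantity controlled by the first-order condition of convex ERM.

\section{Theoretical results}

\subsection{Gaussian sequence model: the exact law}\label{sec:Seq}

Fix $\rho,L>0$ and let $\beta=2\rho/(1+2\rho)$. For $\nu\in[1,\infty]$ define
\[
\phi_\nu(v):=\min_{q\in[0,1]}\big\{vA_\nu(q)+q^2\big\},\qquad C(\nu):=(2\rho L)^{1-\beta}\int_0^\infty\phi_\nu(x^{-1-2\rho})\,\de x .
\]
The value $C(1)$ is the constant $C_*$ of \eqref{eq:Cstar}. The best worst-case error of a weighted estimator is
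\[
M_{n,m}(\alpha,\Delta):=\inf_{\hth}\ \sup\big\{R(\hth):\ \theta_*\in\Theta_\rho(L),\ \|\theta_*^s-\theta_*\|=\Delta\big\}.
\]
Appendix~\ref{app:Seq} contains the proof of the following theorem.

\begin{theorem}\label{thm:Seq}
Let $\alpha\in[0,1]$ and $0<s\le1$, and put $\eta:=(C_*+24)\,s^{(1+\beta)/2}$.
\begin{enumerate}
\item[$(a)$] There is an explicit diagonal quadratic regularizer, depending only on $\rho,L,s$, for which weighted ERM satisfies
\[
R(\hth)\le\alpha^2\Delta^2+C_*s^\beta+s\qquad\text{for all }\theta_*\in\Theta_\rho(L),\ \theta_*^s\in\ell^2 .
\]
\item[$(b)$] If $\alpha^2\Delta^2\ge C_*s^\beta$, then
\[
M_{n,m}(\alpha,\Delta)\ge\alpha^2\Delta^2+C_*s^\beta-\eta .
\]
\item[$(c)$] For every $\Delta\ge0$,
\[
\cL-\eta\le M_{n,m}(\alpha,\Delta)\le\cL+s,\qquad\cL:=\inf_{\nu\in[1,\infty]}\big\{\nu\alpha^2\Delta^2+C(\nu)s^\beta\big\}.
\]
The upper bound holds even if the infimum over $\hth$ is restricted to weighted ERM with diagonal quadratic regularizers.
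\end{enumerate}
\end{theorem}

Parts $(a)$ and $(b)$ imply \eqref{eq:Cstar}. Since $\cL\ge C(\infty)s^\beta$, part $(c)$ gives $M_{n,m}(\alpha,\Delta)=(1+O(s^{(1-\beta)/2}))\,\cL$, uniformly in $\alpha$, $\Delta$ and the ratio $m/n$.

\begin{remark}
With real data only, the minimax constant is $C(\infty)=(2\rho L)^{1-\beta}\pi(1-\beta)/\sin(\pi\beta)$, which is strictly smaller than $C_*$. For $\rho=1/2$ and $L=1$ the two constants are $\pi/2\approx1.571$ and $8-2\pi\approx1.717$. A law whose prefactor is read off the real-data minimax curve is therefore optimistic in the worst case. Part $(c)$ describes the crossover between the two constants.
\end{remark}

\subsection{Arbitrary parameter classes}\label{sec:Gen}

We next drop all structure on the class. The proof is in Appendix~\ref{app:Gen}.

\begin{theorem}\label{thm:Gen}
The following hold.
\begin{enumerate}
\item[$(a)$] For every nonempty $\Theta\subseteq\ell^2$ and $s>0$, we have $\cE_\Theta(s)=\cE_{\conv\,\Theta}(s)\ge\cR_{\conv\,\Theta}(s)$.
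\item[$(b)$] Let $\beta\in(0,1)$ and $A>0$, and suppose that $\cR_{\conv\,\Theta}(s)\le As^\beta$ for all $s>0$. Then for each $s$ there is a polytope $\cK\subseteq\conv\,\Theta$ such that weighted ERM constrained to $\cK$ satisfies, for all $\theta_*\in\Theta$ and $\theta^s_*\in\ell^2$,
\[
R(\hth)\le\alpha^2\Delta^2+c_\beta As^\beta\times\begin{cases}1&\text{if }\beta\ne1/2,\\ \log(e+A^2/s)&\text{if }\beta=1/2.\end{cases}
\]
\item[$(c)$] There are a compact convex set $\Theta$ and a constant $c$ such that $\cR_\Theta(s)\le c\sqrt s$ for all $s>0$, while
\[
\cE_\Theta(s)\ge\sqrt s\,\Big(\frac14\log\frac1s-8\Big)\qquad\text{for all }0<s\le1 .
\]
\end{enumerate}
\end{theorem}

Parts $(a)$ and $(b)$ give \eqref{eq:Iff}. For a convex class and $\beta\neq1/2$, a power law on real data is thus the only hypothesis needed for the law on mixtures.

\begin{remark}
For bounded $\Theta$ it suffices to check the hypothesis of $(b)$ for small $s$, at the price of a larger $A$. A finite number of unconstrained coordinates, such as the first coordinate in $\Theta_\rho(L)$, can be left unpenalized. Each adds $s$ to the remainder.
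\end{remark}

\begin{remark}[Non-convex classes]
Let $\Theta=\{0\}\cup\{e_k/k:k\ge1\}$. Least squares over $0$ and the first $\lceil s^{-1/2}\rceil$ other points gives $\cR_\Theta(s)=O(s\log(1/s))$. On the other hand, $\conv\,\Theta$ contains the cube $[0,N^{-2}]^N$. For $N=\lfloor s^{-1/4}\rfloor$ its side is at least $\sqrt s$, so its minimax risk is at least of order $Ns$. By $(a)$, $\cE_\Theta(s)\ge cs^{3/4}$. The exponent for mixtures is here strictly worse than the exponent for real data.
\end{remark}

\subsection{Non-parametric regression with random covariates}\label{sec:Reg}

Now let $(x_i,y_i)_{i\le n}$ and $(x_i^s,y_i^s)_{i\le m}$ be two independent i.i.d.\ samples whose covariates have the same law $P$. Norms are taken in $L^2(P)$. We assume
\[
\E[y_i\,|\,x_i]=f_*(x_i),\qquad\E[y_i^s\,|\,x_i^s]=f_{*,s}(x_i^s),\qquad\E[y_i^2\,|\,x_i]\le B^2,\qquad\E[(y_i^s)^2\,|\,x_i^s]\le B^2 .
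\]
Let $V$ be the span of $k$ orthonormal functions, and let $\cF:=\{f\in V:\sup_x|f(x)|\le B\}$. We use the estimator
\[
\hat f\in\arg\min_{f\in\cF}\Big\{\frac{1-\alpha}n\sum_{i\le n}(y_i-f(x_i))^2+\frac\alpha m\sum_{i\le m}(y_i^s-f(x_i^s))^2\Big\}.
\]

\begin{theorem}\label{thm:Reg}
Let $K_{n,m}:=(1-\alpha)^2/n+\alpha^2/m$. For all $n,m\ge1$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:Reg}
\E\|\hat f-f_*\|^2\le\alpha^2\|f_{*,s}-f_*\|^2+2\min_{f\in\cF}\|f-f_*\|^2+128B^2k\,K_{n,m}.
\end{equation}
In particular, let $P$ be uniform on $[0,1]^d$, and suppose that the Fourier coefficients of $f_*$ satisfy $\sum_{q\in\mathbb Z^d}(1+\|q\|^{2r})|\theta_*(q)|^2\le1$ for some $r>0$. Then weighted ERM over a suitable set of bounded trigonometric polynomials satisfies
\[
\E\|\hat f-f_*\|^2\le\alpha^2\|f_{*,s}-f_*\|^2+c(d,B)\,K_{n,m}^{2r/(2r+d)} .
\]
\end{theorem}

\begin{remark}
Theorem 2 of \cite{JMS24} is stated for the white noise model and has a factor $1+\delta$ on the shift term. Theorem~\ref{thm:Reg} has no such factor and applies to sampled data, but it requires bounded regression functions. Its proof is in Appendix~\ref{app:Reg}.
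\end{remark}

\section{Discussion}

Three limits of these results should be kept in mind. \emph{First,} the lower bounds concern estimators that see the data through $z$, as does the scaling law at a given $\alpha$. A procedure that handles the two samples separately may do better. The bounds are worst-case over the class, which is unavoidable when all regularizers are allowed. \emph{Second,} the regularizers depend on the class, and the best $\nu$ in Theorem~\ref{thm:Seq}$(c)$ depends on $\Delta$. The polytope of Theorem~\ref{thm:Gen} may have exponentially many vertices. \emph{Third,} identity \eqref{eq:Identity} is specific to the square loss, and Theorem~\ref{thm:Reg} uses a common covariate distribution. We do not treat other losses or covariate shift.

\begin{thebibliography}{WCMM26}

\bibitem[ACHZ08]{ACHZ08} E.~Arias-Castro, E.~Cand\`es, H.~Helgason and O.~Zeitouni, \emph{Searching for a trail of evidence in a maze}, Ann. Statist. 36 (2008).

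\bibitem[BBC$^+$10]{BBC10} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira and J.~W.~Vaughan, \emph{A theory of learning from different domains}, Machine Learning 79 (2010).

\bibitem[BM98]{BM98} L.~Birg\'e and P.~Massart, \emph{Minimum contrast estimators on sieves: exponential bounds and rates of convergence}, Bernoulli 4 (1998).

\bibitem[BN26]{BN26} T.~Brock and T.~Nagler, \emph{Fast rates for nonstationary weighted risk minimization}, arXiv:2602.05742.

\bibitem[Cha14]{Cha14} S.~Chatterjee, \emph{A new perspective on least squares under convex constraint}, Ann. Statist. 42 (2014).

\bibitem[CP24]{CP24} T.~T.~Cai and H.~Pu, \emph{Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure}, preprint (2024).

\bibitem[CPS24]{CPS24} M.~Charikar, C.~Pabbaraju and K.~Shiragur, \emph{Quantifying the gain in weak-to-strong generalization}, NeurIPS (2024), arXiv:2405.15116.

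\bibitem[Erm17]{Erm17} M.~Ermakov, \emph{On minimax nonparametric estimation of signal in Gaussian noise}, arXiv:1710.00576.

\bibitem[JMS24]{JMS24} A.~Jain, A.~Montanari and E.~Sasoglu, \emph{Scaling laws for learning with real and surrogate data}, arXiv:2402.04376.

\bibitem[Lif12]{Lif12} M.~A.~Lifshits, \emph{Bounds for entropy numbers for some critical operators}, Trans. Amer. Math. Soc. 364 (2012), arXiv:1002.1377.

\bibitem[LRS15]{LRS15} T.~Liang, A.~Rakhlin and K.~Sridharan, \emph{Learning with square loss: localization through offset Rademacher complexity}, COLT (2015).

\bibitem[LZ26]{LZ26} J.~Li and D.~Zou, \emph{Learning with synthetic data via SGD in high-dimensional linear regression}, arXiv:2609.09572.

\bibitem[MZ03]{MZ03} R.~Meir and T.~Zhang, \emph{Generalization error bounds for Bayesian mixture algorithms}, J. Mach. Learn. Res. 4 (2003).

\bibitem[Pin80]{Pin80} M.~S.~Pinsker, \emph{Optimal filtration of square-integrable signals in Gaussian noise}, Problems Inform. Transmission 16 (1980).

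\bibitem[SGBS24]{SGBS24} Y.~Song, K.~Gu, S.~Bhattacharya and P.~Sur, \emph{Quantifying the effect of distribution shift on minimum norm interpolation}, arXiv:2406.13944.

\bibitem[Ver18]{Ver18} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem[Wan26]{Wan26} S.~Wang, \emph{The minimax rate of denoising flows on trees}, arXiv:2609.14091.

\bibitem[WCMM26]{WCMM26} D.~Wu, L.~Chen, T.~Misiakiewicz and M.~Mondelli, \emph{When do data mixtures improve scaling laws? Insights from high-dimensional regression}, arXiv:2609.38011.

\bibitem[YB99]{YB99} Y.~Yang and A.~Barron, \emph{Information-theoretic determination of minimax rates of convergence}, Ann. Statist. 27 (1999).

\end{thebibliography}

\appendix

\section{Gaussian sequence model: Proofs for Section~\ref{sec:Seq}}\label{app:Seq}

\subsection{Preliminaries}

Let $t(x):=2\rho Lx^{-1-2\rho}$. Since $1-\beta=1/(1+2\rho)$, a change of variables gives
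\begin{equation}\label{eq:Int}
\int_x^\infty t(x')\,\de x'=Lx^{-2\rho},\qquad s\int_0^\infty\phi_\nu\big(t(x)/s\big)\,\de x=C(\nu)s^\beta .
\end{equation}
The function $\phi_\nu(v)$ is nondecreasing in $v$ and nonincreasing in $\nu$. It satisfies $0\le\phi_\nu(v)\le v\wedge1$, and $\phi_\infty(v)=v/(1+v)$. As $\nu\downarrow1$, Dini's theorem shows that $A_\nu\uparrow A_1$ uniformly on $[0,1]$. Hence $C(\nu)\uparrow C(1)$.

We now compute $C(1)$. For $v\ge4$ the minimizer defining $\phi_1(v)$ is $q=1$, so $\phi_1(v)=1$. For $v<4$ it solves $q(1+q)^2=v$, and $\phi_1'(v)=(1-q)/(1+q)$. By Fubini's theorem and the substitution $\de v=(1+q)(1+3q)\,\de q$,
\[
\int_0^\infty\phi_1(x^{-1-2\rho})\,\de x=\int_0^4\phi_1'(v)\,v^{\beta-1}\,\de v=\int_0^1\frac{(1-q)(1+3q)}{[q(1+q)^2]^{1-\beta}}\,\de q .
\]
Thus $C(1)=C_*$.

\subsection{Upper bounds in Theorem~\ref{thm:Seq}}

Fix $\nu\in[1,\infty]$. Set $q_1:=1$. For $k\ge2$, let $t_k:=\int_{k-1}^kt(x)\,\de x$ and let $q_k$ attain the minimum in $\phi_\nu(t_k/s)$. We have $q_k>0$ because $A_\nu'(0)=-2$. With
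\[
\Omega(\theta):=\sum_k(q_k^{-1}-1)\,\theta_k^2,
\]
coordinatewise minimization of \eqref{eq:ERM} gives $\hth_k=q_kz_k$.

Put $a_k:=A_\nu(q_k)$, so that $a_1=0$. For $k\ge2$, adding the optimality inequalities for $q_k$ and $q_{k+1}$ gives $(t_k-t_{k+1})(a_k-a_{k+1})\le0$. Since $t_k>t_{k+1}$, the sequence $(a_k)$ is nondecreasing. Also $\sum_{j>k}t_j=Lk^{-2\rho}$. Therefore, for $\theta_*\in\Theta_\rho(L)$,
\[
\sum_ka_k\theta_{*,k}^2=\sum_{k\ge1}(a_{k+1}-a_k)\|\theta_{*,>k}\|^2\le\sum_{k\ge1}(a_{k+1}-a_k)\sum_{j>k}t_j=\sum_{k\ge2}a_kt_k .
\]
Using \eqref{eq:CS}, then $t_k\le t(k-1)$ and \eqref{eq:Int}, we get
\[
R(\hth)\le\nu\|u\|^2+\sum_k\big(a_k\theta_{*,k}^2+sq_k^2\big)\le\nu\|u\|^2+s+s\sum_{k\ge2}\phi_\nu(t_k/s)\le\nu\alpha^2\Delta^2+s+C(\nu)s^\beta .
\]
The choice $\nu=1$ proves $(a)$. Taking the infimum over $\nu$ proves the upper bound in $(c)$.

\subsection{Two lemmas}

The first lemma identifies the least favorable attenuation $\kappa$ of the signal.

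\begin{lemma}\label{lem:Saddle}
For $v>0$ and $\nu\in(1,\infty)$ there is $\kappa=\kappa_\nu(v)\in[0,1/2]$, continuous in $\nu$, such that
\[
\frac{v}{1+(1-\kappa)^2v}=\phi_\nu(v)+\nu\kappa^2v,\qquad\qquad\nu\kappa^2v\le\phi_\nu(v).
\]
\end{lemma}

\begin{proof}
For $q\in[0,1]$ we have $A_\nu(q)=\max_{\kappa\in\mathbb R}\{(1-q+q\kappa)^2-\nu\kappa^2\}$. The maximizer is $\kappa=q(1-q)/(\nu-q^2)$, and it satisfies
\begin{equation}\label{eq:Kappa}
\nu\kappa=q(1-q+q\kappa),\qquad0\le\kappa\le\frac q{1+q}\le\frac12 .
\end{equation}
Hence $A_\nu$ is convex, with $A_\nu'(q)=-2(1-\kappa)(1-q+q\kappa)$. In particular $A_\nu'(0)=-2$ and $A_\nu'(1)=0$. The strictly convex function $vA_\nu(q)+q^2$ therefore has a unique minimizer $q\in(0,1)$. By uniqueness, $q$ and the corresponding $\kappa$ are continuous in $\nu$. Stationarity reads
\begin{equation}\label{eq:Stat}
q=v(1-\kappa)(1-q+q\kappa).
\end{equation}
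This also says that $q$ minimizes $q'\mapsto v(1-q'(1-\kappa))^2+q'^2$, whose minimum value is $v/(1+(1-\kappa)^2v)$. The identity follows. Finally, \eqref{eq:Kappa} and \eqref{eq:Stat} give $\nu\kappa^2v=q^2\kappa/(1-\kappa)\le q^2\le\phi_\nu(v)$.
\end{proof}

\begin{lemma}\label{lem:Sphere}
Let $N\ge3$ and $\gamma\ge0$. Let $\xi$ be uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$, and let $Y=\sqrt\gamma\,\xi+g$ with $g$ an independent standard normal vector. Then $\E\|\xi-\E[\xi|Y]\|^2\ge(N-3)/(1+\gamma)$.
\end{lemma}

\begin{proof}
By rotational symmetry, $\E[\xi|Y]$ is a multiple of $Y$. The squared distance from $\xi$ to the line through $Y$ is $NW/(W+W')$, where $W$ and $W'$ are the squared norms of the components of $Y$ orthogonal and parallel to $\xi$. These variables are independent, with $W\sim\chi^2_{N-1}$ and $\E W'=\gamma N+1$. By Cauchy--Schwarz,
\[
N\,\E\frac W{W+W'}\ge\frac{N(\E W)^2}{\E[W(W+W')]}=\frac{N(N-1)}{N(1+\gamma)+2}\ge\frac{N-3}{1+\gamma}.\qedhere
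\]
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:Seq}}

Let $D:=\alpha\Delta$ and $N:=6\lceil s^{(\beta-1)/2}\rceil$. For $j\ge1$, define the block $B_j:=\{(j-1)N+2,\dots,jN+1\}$ and $v_j:=t((j+1)N)/s$. Monotonicity, the bound $\phi_\nu\le1$ and \eqref{eq:Int} give
\begin{equation}\label{eq:Riemann}
C(\nu)s^\beta-2Ns\le Ns\sum_{j\ge1}\phi_\nu(v_j)\le C_*s^\beta .
\end{equation}
Assume first that $D>0$. For $\nu\in(1,\infty)$, let $\kappa_j:=\kappa_\nu(v_j)$ and $U(\nu):=Ns\sum_j\kappa_j^2v_j$. By Lemma~\ref{lem:Saddle} and dominated convergence, $U$ is continuous, and
\begin{equation}\label{eq:U}
U(\nu)\le C_*s^\beta/\nu .
\end{equation}

\medskip\noindent\emph{The prior.} Take any $\nu\in(1,\infty)$ with $U(\nu)\le D^2$. Let $\xi_1,\xi_2,\dots$ be independent and distributed as in Lemma~\ref{lem:Sphere}. With an independent uniform sign, set
\[
\theta_{*,1}=-u_1=\pm\sqrt{D^2-U(\nu)},\qquad\theta_{*,B_j}=\sqrt{sv_j}\,\xi_j,\qquad u_{B_j}=-\kappa_j\theta_{*,B_j}.
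\]
Then $\|u\|=D$, so $\theta_*^s:=\theta_*+u/\alpha$ is at distance $\Delta$ from $\theta_*$. If $k+1\in B_j$, then $k\le jN$ and
\[
\|\theta_{*,>k}\|^2\le\sum_{i\ge j}N\,t((i+1)N)\le\int_{jN}^\infty t(x)\,\de x\le Lk^{-2\rho}.
\]
So $\theta_*\in\Theta_\rho(L)$, and $M_{n,m}(\alpha,\Delta)$ is at least the Bayes risk of this prior.

\medskip\noindent\emph{The Bayes risk.} By independence, the Bayes risk is a sum over the first coordinate and the blocks. Since $z_1$ is pure noise, the first coordinate contributes $D^2-U(\nu)$. On $B_j$, apply Lemma~\ref{lem:Sphere} with $\gamma=(1-\kappa_j)^2v_j$, and then Lemma~\ref{lem:Saddle}. The block contributes at least
\[
(N-3)s\big(\phi_\nu(v_j)+\nu\kappa_j^2v_j\big)\ge\nu Ns\kappa_j^2v_j+(N-6)s\,\phi_\nu(v_j).
\]
Our choice of $N$ ensures that $2Ns+6C_*s^\beta/N\le\eta$. Summing over $j$ and using \eqref{eq:Riemann}, we obtain
\begin{equation}\label{eq:LB}
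M_{n,m}(\alpha,\Delta)\ge D^2+(\nu-1)U(\nu)+C(\nu)s^\beta-\eta .
\end{equation}

\medskip\noindent\emph{The choice of $\nu$.} Suppose that $U(\nu)<D^2$ for all $\nu>1$. Letting $\nu\downarrow1$ in \eqref{eq:LB} gives
\[
M_{n,m}(\alpha,\Delta)\ge D^2+C_*s^\beta-\eta\ge\cL-\eta .
\]
By \eqref{eq:U}, this case occurs whenever $D^2\ge C_*s^\beta$, which proves $(b)$.

Otherwise, continuity and \eqref{eq:U} provide a $\nu$ with $U(\nu)=D^2$. The right-hand side of \eqref{eq:LB} is then $\nu D^2+C(\nu)s^\beta-\eta\ge\cL-\eta$.

Finally, if $D=0$, use the same prior with $u=0$ and $\theta_{*,1}=0$. By Lemma~\ref{lem:Sphere}, block $j$ contributes at least $(N-3)s\,\phi_\infty(v_j)$. By \eqref{eq:Riemann}, the total is at least $C(\infty)s^\beta-\eta=\cL-\eta$. This completes the proof of $(c)$.\qed

\section{Arbitrary classes: Proofs for Section~\ref{sec:Gen}}\label{app:Gen}

\subsection{Proof of Theorem~\ref{thm:Gen}$(a)$}

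In the definition of $\cE_\Theta$, use $(\theta,\theta_\alpha)\in\Theta\times\ell^2$ as variables, where $\theta_\alpha=\theta+u$. Fix $\hth$ and $\theta_\alpha$. By \eqref{eq:Identity}, the map $\theta\mapsto\E\|\hth-\theta\|^2-\|\theta_\alpha-\theta\|^2$ is either identically $+\infty$, or affine and continuous. Its suprema over $\Theta$ and over $\conv\,\Theta$ are therefore equal. The inequality follows by restricting to $u=0$.\qed

\subsection{Proof of Theorem~\ref{thm:Gen}$(b)$}

We may assume that $\Theta$ is closed and convex. Since $\cR_{a\Theta}(a^2s)=a^2\cR_\Theta(s)$, rescaling by $a=A^{-1/(2-2\beta)}$ reduces the claim to $A=1$. Put $p:=2/\beta-2>0$. Below, $c$ denotes constants that depend only on $\beta$.

\medskip\noindent\emph{Step 1: Entropy.} If two points of $\Theta$ are at distance $D$, the two-point testing bound at noise level $D^2$ gives $D^2\le c\,\cR_\Theta(D^2)\le cD^{2\beta}$. Hence $\Theta$ has diameter at most a constant $D_0=D_0(\beta)$.

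Next take $M\ge2$ points of $\Theta$ that are pairwise at least $\delta$ apart and lie in a ball of radius $2\delta$. Under the uniform prior on these points, the mutual information at noise level $s'$ is at most $2\delta^2/s'$. Fano's inequality gives
\[
(s')^\beta\ge\cR_\Theta(s')\ge\frac{\delta^2}4\Big(1-\frac{2\delta^2/s'+\log2}{\log M}\Big).
\]
Choose $(s')^\beta=\delta^2/8$. Then $\log M\le4\delta^2/s'+2\log2\le c\delta^{-p}$ for $\delta\le D_0$. So the part of $\Theta$ in any ball of radius $2\delta$ is covered by $\exp(c\delta^{-p})$ balls of radius $\delta$ centered in $\Theta$. Iterating over dyadic scales, the covering numbers satisfy
\begin{equation}\label{eq:Entropy}
\log N(\Theta,\delta)\le c\,\delta^{-p}\qquad\text{for all }\delta>0 .
\end{equation}

\medskip\noindent\emph{Step 2: Removing the shift.} If $s>1$, let $\cK$ be a single point of $\Theta$; then $R(\hth)\le D_0^2\le cs^\beta$. Assume now that $s\le1$. Let $\eps:=s^{\beta/2}$, so that $\sqrt s=\eps^{1+p/2}$. Let $\cK$ be the convex hull of a minimal $\eps$-net $T\subseteq\Theta$.

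Choose $\theta'\in T$ with $\|\theta'-\theta_*\|\le\eps$. The first-order condition for \eqref{eq:ERM} on $\cK$ gives
\[
\<\hth-\theta_\alpha,\hth-\theta'\>\le\sqrt s\,\<g,\hth-\theta'\>.
\]
Moreover $2\<\hth-\theta_\alpha,\theta'-\theta_*\>\le2\eps^2+\frac12\|\hth-\theta_\alpha\|^2$. Substituting both bounds in \eqref{eq:Identity},
\[
\|\hth-\theta_*\|^2-\alpha^2\Delta^2\le2\eps^2+2\sqrt s\,\<g,\hth-\theta'\>-\tfrac12\|\hth-\theta_\alpha\|^2 .
\]
Let $\theta_\cK$ be the projection of $\theta_\alpha$ on $\cK$. By convexity, $\|\hth-\theta_\alpha\|\ge\|\hth-\theta_\cK\|$. The vectors $\theta'$ and $\theta_\cK$ may be far apart, but both are deterministic, so $\E\<g,\theta_\cK-\theta'\>=0$. Hence
\begin{equation}\label{eq:Offset}
R(\hth)-\alpha^2\Delta^2\le2\eps^2+H,\qquad H:=\E\sup_{\theta\in\cK}\Big\{2\sqrt s\,\<g,\theta-\theta_\cK\>-\tfrac12\|\theta-\theta_\cK\|^2\Big\}.
\end{equation}
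We bound $H$ using Dudley's inequality \cite{Ver18}, which states that $\E\sup_{\theta\in S}\<g,\theta\>\le c\int_0^\infty\sqrt{\log N(S,\delta)}\,\de\delta$.

\medskip\noindent\emph{Step 3: The case $\beta>1/2$.} Here $p<2$. Let
\[
Z:=\sup\big\{\sqrt s\,\<g,\theta-\theta_\cK\>:\ \theta\in\cK,\ \|\theta-\theta_\cK\|\le\eps\big\}\ge0 .
\]
Since $\cK\subseteq\Theta$, Dudley's inequality and \eqref{eq:Entropy} give $\E Z\le c\sqrt s\,\eps^{1-p/2}=c\eps^2$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(Z)\le s\eps^2\le\eps^4$. By convexity of $\cK$, we have $\sqrt s\,\<g,\theta-\theta_\cK\>\le Z(1+\|\theta-\theta_\cK\|/\eps)$ for all $\theta\in\cK$. Maximizing over $\|\theta-\theta_\cK\|$ yields $H\le\E[2Z+2Z^2/\eps^2]\le c\eps^2$.

\medskip\noindent\emph{Step 4: The case $\beta\le1/2$.} Here $p\ge2$. Drop the quadratic term in $H$, and note that a linear function on $\cK$ is maximized on $T$. By \eqref{eq:Entropy}, $\log N(T,\delta)\le c(\delta\vee\eps)^{-p}$. Hence
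\[
H\le2\sqrt s\,\E\max_{\theta\in T}\<g,\theta\>\le c\,\eps^{1+p/2}\int_0^{D_0}(\delta\vee\eps)^{-p/2}\,\de\delta .
\]
This is at most $c\eps^2$ if $p>2$, and at most $c\eps^2\log(e+1/s)$ if $p=2$. Since $\eps^2=s^\beta$, the claim follows from \eqref{eq:Offset}.\qed

\subsection{Proof of Theorem~\ref{thm:Gen}$(c)$}

Index the coordinates by the nonempty finite binary words $v$, and write $|v|$ for the length of $v$. For an infinite word $\omega$ with prefixes $\omega|l$, let
\[
\theta^\omega:=\sum_{l\ge1}\frac1l\,e_{\omega|l},\qquad\Theta:=\conv\big\{\theta^\omega:\omega\in\{0,1\}^{\mathbb N}\big\}.
\]
The map $\omega\mapsto\theta^\omega$ is continuous on a compact space, so $\Theta$ is compact. Each $\theta\in\Theta$ has the form $\theta_v=P(v)/|v|$, where $P$ is a probability measure on infinite words and $P(v)$ is the probability of the prefix $v$.

\medskip\noindent\emph{Real data.} For $s>1$ the zero estimator has risk at most $\pi^2/6$, so let $s\le1$ and $J:=\lfloor s^{-1/2}\rfloor$. Given $\theta\in\Theta$, the set $S:=\{v:\theta_v>\sqrt s\}$ is closed under taking nonempty prefixes. It corresponds to the essential subtree of \cite{Lif12}.

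Draw $\omega\sim P$. The numbers $P_l:=P(\omega|l)$ are nonincreasing and almost surely positive. Let $l_*\ge0$ be the number of prefixes of $\omega$ in $S$. Then $P_l>l_*\sqrt s$ for $l\le l_*$, and $P_l\le(l_*+1)\sqrt s$ for $l>l_*$. Using $\sum_{l>l_*}l^{-2}\le2/(l_*+1)$, we get
\[
|S|=\E_P\sum_{l\le l_*}\frac1{P_l}\le s^{-1/2},\qquad\|\theta-\theta_S\|^2=\E_P\sum_{l>l_*}\frac{P_l}{l^2}\le2\sqrt s .
\]
Rooted binary trees are counted by Catalan numbers, so there are at most $4^{J+2}$ prefix-closed sets $S'$ with $|S'|\le J$. Let $\hth$ be the least squares estimator over the vectors supported on one of these sets, and let $W:=\max_{S'}\|g_{S\cup S'}\|$. Comparing $\hth$ with $\theta_S$ gives
\[
\|\hth-\theta\|^2-\|\theta_S-\theta\|^2\le2\sqrt s\,W\big(\|\hth-\theta\|+\|\theta_S-\theta\|\big).
\]
Hence $\|\hth-\theta\|\le\|\theta_S-\theta\|+2\sqrt s\,W$. Since $\E e^{\chi_k^2/4}=2^{k/2}$, we have $\E W^2\le4\log(4^{J+2}2^J)\le cJ$. Therefore $\cR_\Theta(s)\le c\sqrt s$.

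\medskip\noindent\emph{Mixtures.} Let $s\le1$ and $l_0:=\lceil s^{-1/4}\rceil$. Let the first $l_0$ letters of $\omega$ be zero, and let the others be independent and uniform. Set $\theta_*:=\theta^\omega$, and define $u$ by
\[
\theta_*+u=\sum_{l\le l_0}\frac1l\,e_{\omega|l}+\frac{\sqrt s}2\sum_{l=l_0+1}^{l_0+J}e_{\omega|l}.
\]
Let $\vartheta:=\sum_{l>l_0}l^{-1}e_{\omega|l}$ be the random part of $\theta_*$. Its norm is deterministic, and the Bayes risk equals $\|\vartheta\|^2-\E\|\E[\vartheta|z]\|^2$. On the other hand,
\[
\|u\|^2=\|\vartheta\|^2-\sqrt s\sum_{l=l_0+1}^{l_0+J}\frac1l+\frac{sJ}4 .
\]
The harmonic sum is at least $\log\frac{l_0+J+1}{l_0+1}\ge\frac14\log\frac1s-\log3$. Subtracting $\|u\|^2$ from the Bayes risk gives
\begin{equation}\label{eq:Tree}
\cE_\Theta(s)\ge\sqrt s\,\Big(\frac14\log\frac1s-\log3-\frac14\Big)-\E\|\E[\vartheta|z]\|^2 .
\end{equation}

It remains to show that $z$ reveals little about the path. Let $Q$ be the law of $\sum_{l\le l_0}l^{-1}e_{\omega|l}+\sqrt s\,g$, which does not depend on $\omega$. Let $\Lambda_\omega$ be the density, with respect to $Q$, of $z$ given $\omega$. Put
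\[
Z_v:=\E_\omega\big[\Lambda_\omega\mathbf 1\{v\text{ is a prefix of }\omega\}\big],\qquad Z:=\E_\omega\Lambda_\omega .
\]
The posterior probability of the prefix $v$ is $Z_v/Z$. Fix $i\ge1$, and let $v$ range over the words of length $l_0+i$. Since $Z=\sum_vZ_v\ge(\sum_vZ_v^2)^{1/2}$,
\[
\E\sum_v\frac{Z_v^2}{Z^2}=\E_Q\sum_v\frac{Z_v^2}Z\le\Big(\E_Q\sum_vZ_v^2\Big)^{1/2}.
\]
Two independent words $\omega,\omega'$ drawn from the prior have a longest common prefix of length $l_0+j$ with probability $2^{-j-1}$. In that case $\E_Q\Lambda_\omega\Lambda_{\omega'}=e^{(j\wedge J)/4}\le(4/3)^j$. Hence
\[
\E_Q\sum_vZ_v^2\le\sum_{j\ge i}2^{-j-1}(4/3)^j=(2/3)^{i-1}.
\]
Summing over levels,
\[
\E\|\E[\vartheta|z]\|^2\le l_0^{-2}\sum_{i\ge1}(2/3)^{(i-1)/2}\le6\sqrt s .
\]
Inserting this in \eqref{eq:Tree} proves the claim, since $\log3+1/4+6<8$.\qed

\section{Non-parametric regression: Proofs for Section~\ref{sec:Reg}}\label{app:Reg}

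We use the following form of the contraction inequality \cite[Lemma 5]{MZ03}. Let $\epsilon_i$ be independent uniform signs. Suppose that $|a_i(f)-a_i(\tilde f)|\le|b_i(f)-b_i(\tilde f)|$ for all $i,f,\tilde f$. Then, for any function $c$,
\begin{equation}\label{eq:Contraction}
\E\sup_f\Big\{c(f)+\sum_i\epsilon_ia_i(f)\Big\}\le\E\sup_f\Big\{c(f)+\sum_i\epsilon_ib_i(f)\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:Reg}]
List all $n+m$ samples as $(x_i,y_i)$, with weights $w_i$ equal to $(1-\alpha)/n$ or $\alpha/m$. Then $\sum_iw_i=1$ and $\sum_iw_i^2=K_{n,m}$. Let $f_\alpha:=(1-\alpha)f_*+\alpha f_{*,s}$. Let $f_0$ and $f_1$ be the projections of $f_\alpha$ and $f_*$ on the compact convex set $\cF$. For fixed $f\in\cF$ define
\[
\ell_i(f):=(f(x_i)-y_i)(f(x_i)-f_1(x_i)),\qquad G(f):=\sum_iw_i\big(\E\ell_i(f)-\ell_i(f)\big).
\]
We have $\sum_iw_i\E\ell_i(f)=\<f-f_\alpha,f-f_1\>$. The first-order condition for $\hat f$ gives $\sum_iw_i\ell_i(\hat f)\le0$. Hence $\<\hat f-f_\alpha,\hat f-f_1\>\le G(\hat f)$. We now repeat the derivation of \eqref{eq:Offset}, using $\E G(f_0)=0$ and $\|\hat f-f_\alpha\|\ge\|\hat f-f_0\|$. This gives
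\begin{gather*}
\E\|\hat f-f_*\|^2-\|f_\alpha-f_*\|^2\le2\|f_1-f_*\|^2+H,\\
H:=\E\sup_{f\in\cF}\Big\{2\big(G(f)-G(f_0)\big)-\tfrac12\|f-f_0\|^2\Big\}.
\end{gather*}
The quadratic term is deterministic, so symmetrization yields
\[
H\le\E\sup_{f\in\cF}\Big\{4\sum_i\epsilon_iw_i\big(\ell_i(f)-\ell_i(f_0)\big)-\tfrac12\|f-f_0\|^2\Big\}.
\]
As a function of $f(x_i)\in[-B,B]$, the term $\ell_i(f)$ is Lipschitz with constant $L_i:=3B+|y_i|$, and $\E[L_i^2|x_i]\le16B^2$. Apply \eqref{eq:Contraction} conditionally on the data, and then let $h=f-f_0$ range over all of $V$. With $\psi_1,\dots,\psi_k$ the orthonormal basis of $V$,
\[
H\le\E\sup_{h\in V}\Big\{4\sum_i\epsilon_iw_iL_ih(x_i)-\tfrac12\|h\|^2\Big\}=8\sum_{j\le k}\E\Big(\sum_i\epsilon_iw_iL_i\psi_j(x_i)\Big)^2\le128B^2k\,K_{n,m}.
\]
Since $\|f_\alpha-f_*\|=\alpha\|f_{*,s}-f_*\|$, this proves \eqref{eq:Reg}.

For the second claim, let $N:=\lceil K_{n,m}^{-1/(2r+d)}\rceil$. Let $V$ consist of the real trigonometric polynomials of degree less than $2N$ in each variable, so that $k\le(4N)^d$. Let $F_N$ be the Fej\'er kernel, with Fourier multipliers $(1-|q|/N)_+$. The de la Vall\'ee Poussin kernel $2F_{2N}-F_N$ has $L^1$ norm at most $3$. Its multipliers lie in $[0,1]$, equal one for $|q|\le N$, and vanish for $|q|\ge2N$.

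Convolve $f_*$ with this kernel in each variable. Since $|f_*|\le B$ almost everywhere, the result is a function $f\in V$ with $\sup|f|\le3^dB$ and
\[
\|f-f_*\|^2\le\sum_{\|q\|_\infty>N}|\theta_*(q)|^2\le N^{-2r}.
\]
Apply \eqref{eq:Reg} with $3^dB$ in place of $B$. As $K_{n,m}\le1$, both remainder terms are at most $c(d,B)K_{n,m}^{2r/(2r+d)}$.
\end{proof}

\end{document}
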